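# Limits of bootstrap accuracy under unbalanced two-stage sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bounded variable is observed $n_k$ times in the $k$-th of $K$ random populations, and its mean is estimated by the average of the $K$ sample means. The between and within-population variances are bounded below and no smoothness is assumed. For arbitrary sizes $n_k$, we bound from below the minimax error in estimating the distribution of the studentized estimator, and we bound the bootstrap error from above. The two bounds are the same arithmetic function of the sizes, up to a constant in an exponent. For the best sizes not exceeding $n$, both errors have the exact order $K^{-1}+K^{-1/2}/\mathrm{lcm}(1,\dots,n)$. For the absolute value of the statistic, $K^{-1}$ is replaced by $K^{-3/2}$. A largest size of $(\frac12+o(1))\log K$ is thus necessary and sufficient for the rate $K^{-1}$, and one of $(1+o(1))\log K$ for the two-sided rate $K^{-3/2}$.

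## Contents

1. Introduction
2. Empirical estimation with unequal sizes
3. Bootstrap estimation and its limits
4. Discussion

## 1. Introduction

Resampling methods for stratified and clustered data were studied in [2, 8, 14]. Pons [13] considered $K$ random populations with sub-samples of sizes $n_k$ of order $K^\alpha$, $0<\alpha<1/2$. She studied two estimators, the pooled mean $\widehat\mu_N$ and the mean of the means $\widehat\mu'_K$, and stated the accuracy $K^{-1/2-2\alpha}$ for a population bootstrap of the first. Here we ask how much accuracy the second stage of the sampling can provide for $\widehat\mu'_K$, with any sizes and any method.

The usual higher order theory requires a non-lattice or a Cramér condition [10, 12], and the bootstrap loses its advantage for lattice variables [15]. For clusters, the expansions of [5] assume Cramér's condition and those of [9] a density. The asymptotic minimax property of the bootstrap for smooth one-stage problems goes back to Beran [1].

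The closest work is that of Decrouez and Hall [4], who found that unequal sample sizes can remove the lattice term. They treat a normalized sum of a fixed number of means of given lattice variables. Their remainder is $O(N^{\delta-1})$ for $N$ observations, when a ratio of sizes approximates a suitable irrational number. Arithmetic conditions also give the rate $K^{-1}$ for weighted sums [11] and expansions for sums of integer variables [6]. In our problem the statistic is studentized, the number of means increases, and the bounds must hold uniformly over random distributions with no given lattice.

We assume that the variable is bounded and that both variance components are bounded below. Let $L$ be the least common multiple of the sizes. There are three results.

- For all sizes, the minimax error and the bootstrap error lie between two expressions of the form
$$K^{-1}+K^{-1/2}\sup_{m\ge1}m^{-1}e^{-aH(m)},\qquad H(m)=\sum_{k\le K}\min\Big\{1,\frac{\mathrm{dist}(m,n_k\mathbb Z)^2}{n_k}\Big\},\tag{1}$$
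where $m$ is an integer and the constant $a$ differs in the two bounds (Proposition 3.2).
- Suppose that the sizes are at most $K^\alpha$, $\alpha<1$, and that, up to a factor $\log K$, they are comparable and each is used by a fixed fraction of the populations. Then the exact order is $K^{-1}+K^{-1/2}/L$, and it is $K^{-3/2}+K^{-1/2}/L$ for the two-sided distribution (Proposition 3.3).
- With well chosen sizes not exceeding $n$, the lattice term is $K^{-1/2}e^{-n(1+o(1))}$, and no choice does better. Adding $O(\log^3K)$ observations to a sample with one observation per population improves the worst-case bootstrap error from $K^{-1/2}$ to $K^{-1}$ (Proposition 3.4).

The exponent $1/2+2\alpha$ of [13] cannot be reached with equal sizes. With two consecutive sizes it is exactly the two-sided minimax exponent, throughout $0<\alpha<1/2$, and three sizes improve it.

## 2. Empirical estimation with unequal sizes

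Let $F_1,\dots,F_K$ be independent copies of a random distribution $F$ with mean $\mu_F$. Conditionally on them, the $X_{ki}$, $i\le n_k$, are independent with distribution $F_k$. Put $\mu=E\mu_F$, $\gamma=Var\,\mu_F$ and $\sigma^2=E\,Var_FX$. We fix $0<v\le1/16$ and denote by $\mathcal P$ the class of models such that
$$|X|\le1,\qquad\gamma\ge v,\qquad\sigma^2\ge v.$$
A *design* is a vector $(n_1,\dots,n_K)$ of positive integers. The positive constants $c,C$ depend only on $v$ unless otherwise stated, $K$ exceeds such a constant, and $h=K^{-1/2}$.

With $Y_k=n_k^{-1}\sum_iX_{ki}$, the estimator and its studentized version are
$$\widehat\mu'_K=\frac1K\sum_kY_k,\qquad T=\frac{\sqrt K(\widehat\mu'_K-\mu)}{\{(K-1)^{-1}\sum_k(Y_k-\widehat\mu'_K)^2\}^{1/2}},$$
where $0/0=0$ and infinite values are allowed.

To cover the bootstrap, call *admissible* any family of independent variables $Y_k\in[-1,1]$ with a common mean $\mu$ and an average variance $V\ge v/2$. For such a family let $\xi_k=V^{-1/2}(Y_k-\mu)$ and
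$$U=h\sum_k\xi_k,\qquad Q=h\sum_k(\xi_k^2-E\xi_k^2),\qquad R=U(1+hQ)^{-1/2}.$$
Since $T=R\{(K-1)/(K-R^2)\}^{1/2}$ is a fixed odd increasing function of $R$, it suffices to study $R$. Let $\kappa,\beta,\omega$ be the averages over $k$ of $E\xi_k^3$, $E\xi_k^4$, $(E\xi_k^2)^2$. The formal Edgeworth expansions of $R$ are
$$\begin{aligned}G_1(x)&=\Phi(x)+h\kappa(2x^2+1)\phi(x)/6,\\G_2(x)&=G_1(x)+h^2\{\beta(x^3-3x)/12-\kappa^2(x^5+2x^3-3x)/18\}\phi(x).\end{aligned}$$

For $\theta=(t,s)$ write $\theta(y)=ty+sy^2$ and, with $Y_k'$ an independent copy of $Y_k$,
$$d_k(\theta)=Var\,e^{i\theta(Y_k)}=1-|Ee^{i\theta(Y_k)}|^2=E[1-\cos\{\theta(Y_k)-\theta(Y'_k)\}].$$
The sum $D=\sum_kd_k$ is even and satisfies
$$|Ee^{i\sum_k\theta(Y_k)}|\le e^{-D(\theta)/2},\qquad D(\theta\pm\theta')\le2D(\theta)+2D(\theta'),\tag{2}$$
$$D(t,s)\ge cKt^2\quad\text{if }|t|\le1,\ |s|\le|t|/4.\tag{3}$$
For (3), note that $\theta(y)-\theta(y')=(y-y')\{t+s(y+y')\}$ has modulus between $|t(y-y')|/2$ and $3$.

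Given $F$, let $X_i,X'_i$, $i\ge1$, be independent with distribution $F$, and let $W_i=X_i-X'_i$. As $|W_1|\le2$ and $EW_1^2\ge2v$,
$$P(|W_1|\ge\sqrt v)\ge v/4,\qquad P(|W_1W_2|\ge v)\ge v^2/16,\tag{4}$$
the second bound following from the first by Jensen's inequality. Put $u_0=\sqrt v/(2\pi)$ and $s_0=u_0/20$. The first result relates $D$ to the function $H$ of (1).

**Proposition 2.1** *For every design and every model in $\mathcal P$, if $|t|\ge1$ and $|s|\le2s_0$, then $D(t,s)\ge c\min_{1\le m\le|t|}H(m)$.*

*Proof.* The mean of a sub-sample of size $n$ is distributed as $\bar X+Z$, where
$$\bar X=\frac1{2n}\sum_{i\le n}(X_i+X_i'),\qquad Z=\frac1{2n}\sum_{i\le n}\epsilon_iW_i$$
and the $\epsilon_i$ are independent fair signs. Condition on everything except the signs. Up to a constant, the phase is $t'Z+sZ^2$, with $t'=t+2s\bar X$.

Let $m_i\le|t|$ be the positive integer nearest to $|tW_i|/(2\pi)$. If $|W_i|\ge\sqrt v$, these two numbers differ by at most $1-u_0$. Then $u_i=|t'W_i|/(2\pi)$ satisfies $|u_i-m_i|\le1-u_0/2$. Since $\mathrm{dist}(m_i,n\mathbb Z)$ is an integer,
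$$\mathrm{dist}(u_i,n\mathbb Z)\ge(u_0/2)\,\mathrm{dist}(m_i,n\mathbb Z).$$
With $z_i=n^{-2}\mathrm{dist}(m_i,n\mathbb Z)^21_{\{|W_i|\ge\sqrt v\}}$, it follows that
$$Var_\epsilon\,e^{it'Z}=1-\prod_i\cos^2(\pi u_i/n)\ge\frac{u_0^2}2\min\Big(1,\sum_iz_i\Big).$$
The term $sZ^2$ changes the conditional standard deviation by at most $|s|(E_\epsilon Z^4)^{1/2}\le\sqrt3u_0/(10n)$. The sum $\sum z_i$ is either zero or at least $n^{-2}$. In both cases the conditional variance of $e^{i(t'Z+sZ^2)}$ is therefore at least $(u_0^2/4)\min(1,\sum z_i)$.

Given $F$, the $z_i$ are i.i.d. in $[0,1]$, so
$$E_F\min\Big(1,\sum z_i\Big)\ge1-e^{-nE_Fz_1/2}\ge cE_F\min(1,nz_1).$$
The variable $m_1$ does not depend on $n$. Summing over $n=n_k$ gives $D\ge cE\{H(m_1)1_{\{|W_1|\ge\sqrt v\}}\}$, and (4) ends the proof. ∎

Let $\Theta_j=[j,j+1]\times[-s_0,s_0]$ and $D_j=\min_{\Theta_j}D$. The next bound remains useful when some $D_j$ are small.

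**Proposition 2.2** *For an admissible family and $1\le M\le\sqrt K$,*
$$\sup_x|P(R\le x)-G_1(x)|\le C(h/M+\Gamma),\qquad\Gamma=h\sum_{1\le j\le M}j^{-1}e^{-D_j/8}.$$

*Proof.* By monotonicity we may suppose that $|x|\le\log K$. We use the usual linearization of a self-normalized sum, $S=U-xhQ/2$. Up to a constant, $\tau S=\sum_k\theta(Y_k)$ with $\theta=(t,\lambda t)$, where $t/(h\tau)\in[c,C]$ and $\lambda=O(|x|h)$ do not depend on $\tau$. Let $\varepsilon=C_0(1+|x|)h/M$, with $C_0\ge1$ so large that $|\tau|\le1/\varepsilon$ implies $|t|\le M$ and $|\lambda t|\le s_0$.

Let $t_0$ minimize $D(t,\lambda t)$ on the part of $[j,j+1]$ where $|\tau|\le1/\varepsilon$. On that part, (2) and (3) give $4D(t,\lambda t)\ge cK(t-t_0)^2$. Therefore
$$\int_{|t|\ge1,\,|\tau|\le1/\varepsilon}e^{-D/4}\frac{d\tau}{|\tau|}\le C\Gamma,\qquad\int_{|t|\le1}e^{-D/4}d\tau\le C.\tag{5}$$

Consider $Z=h\sum z_k$, where the $z_k$ are centered and bounded by $C$ and the pairs $(z_k,Y_k)$ are independent. Expand $EZ^4e^{i\tau S}$ over quadruples of indices. An index occurring once gives a factor of modulus $h|Ez_ke^{i\theta(Y_k)}|\le Ch\sqrt{d_k}$, and a repeated index gives at most $Ch^2$. The absent indices give together at most $e^{-(D-4)/2}$. As $h\sum\sqrt{d_k}\le\sqrt D$,
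$$|E(1+Z^4)e^{i\tau S}|\le C(1+\sqrt D)^4e^{-D/2}\le Ce^{-D/4}.$$
The Fejér kernel $2\int_{-1}^1(1-|u|)e^{iuy}du$ dominates $1_{\{|y|\le1\}}$. With (5), this yields
$$\sup_yE(1+Z^4)1_{\{|S-y|\le\varepsilon\}}\le C(\varepsilon+\Gamma).\tag{6}$$

Let $\zeta$ be an independent variable with density proportional to $\{\sin(y/4)/y\}^4$. It is symmetric, it has a finite variance, and its characteristic function vanishes outside $[-1,1]$. Put $J=1+U^2+Q^2+|\zeta|$.

By Hoeffding's inequality $P(hQ=-1)\le e^{-cK}$. Outside this event, since $|\sqrt{1+q}-1-q/2|\le q^2/2$, the events $\{R\le x\}$ and $\{S+\varepsilon\zeta\le x\}$ can differ only if $|S-x|\le\varepsilon J$. This inequality implies $1+|x|\le3J$. Split according to $2^{j-1}\le J<2^j$ and apply (6) with $Z=U$ and $Z=Q$:
$$\begin{aligned}P(|S-x|\le\varepsilon J)&\le\sum_{j:\,3\cdot2^j\ge1+|x|}4^{1-j}EJ^21_{\{|S-x|\le2^j\varepsilon\}}\\&\le\frac{C(\varepsilon+\Gamma)}{1+|x|}\le C(h/M+\Gamma).\end{aligned}$$

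It remains to expand $P(S+\varepsilon\zeta\le x)$. We have $\varsigma^2:=Var\,S=1-xh\kappa+O(x^2h^2)$ and $ES^3=h\kappa+O(|x|h^2)$. Let
$$\Psi(y)=\Phi(y/\varsigma)+\frac{ES^3}{6\varsigma^3}(1-y^2/\varsigma^2)\phi(y/\varsigma).$$
For $|t|\le1$, the transform of $d\Psi$ differs from $Ee^{i\tau S}$ by at most $Ch^2\tau^4e^{-c\tau^2}$. This follows from Taylor's formula if $|\tau|\le K^{1/6}$, and from (3) otherwise. Fourier inversion and (5) give
$$|P(S+\varepsilon\zeta\le x)-E\Psi(x-\varepsilon\zeta)|\le C(h^2+\Gamma).$$
Finally, $E\Psi(x-\varepsilon\zeta)=\Psi(x)+O(\varepsilon^2)$, $\varepsilon^2\le Ch/M$ and $\Psi(x)=G_1(x)+O(h^2)$. ∎

A further term of the expansion involves large quadratic frequencies. Let
$$\mathcal C_M=\{(t,s):1\le|t|\le M,\ |s|\le K^{-0.49}|t|\}.$$

**Proposition 2.3** *For an admissible family and $1\le M\le K$, if $D\ge\log^2K$ on $\mathcal C_M$, then $\sup_x|P(R\le x)-G_2(x)|\le Ch/M$.*

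*Proof.* Let $\widehat G_2$ be the Fourier transform of $dG_2$. Since $|G_2'|\le C$, Esseen's inequality [7, XVI.3] bounds the distance by
$$C\int_{|\tau|\le\tau_0}|Ee^{i\tau R}-\widehat G_2(\tau)|\frac{d\tau}{|\tau|}+\frac C{\tau_0}.$$
Take $\tau_0=c_0M/h$ with a small constant $c_0$, and put $\ell=K^{1/300}$.

Suppose first that $|\tau|\le\ell$, and let $z=i\tau$. We expand in $hQ$, the event $|hQ|>1/2$ having an exponentially small probability:
$$Ee^{zR}=Ee^{zU}\Big\{1-\frac{zU}2hQ+\frac{3zU+z^2U^2}8h^2Q^2+\pi_3(zU)h^3Q^3\Big\}+O\{h^4(|\tau|+\tau^4)\},$$
where $\pi_3$ is a fixed cubic polynomial vanishing at zero. With $\mathcal M(z,w)=Ee^{zU+wQ}$, we have $EU^jQ^le^{zU}=\partial_z^j\partial_w^l\mathcal M(z,0)$. The summands are bounded, and the cumulant expansion of $\log\mathcal M$ gives at $w=0$
$$\begin{aligned}\mathcal M&=e^{z^2/2}[1+h\kappa z^3/6+h^2\{\kappa^2z^6/72+(\beta-3\omega)z^4/24\}]+O(h^3|z|^5e^{-\tau^2/4}),\\\partial_w\mathcal M&=e^{z^2/2}[\kappa z+h\{\kappa^2z^4/6+(\beta-\omega)z^2/2\}]+O(h^2e^{-\tau^2/4}),\\\partial_w^2\mathcal M&=e^{z^2/2}(\kappa^2z^2+\beta-\omega)+O(he^{-\tau^2/4}),\\\partial_w^3\mathcal M&=O(e^{-\tau^2/4}).\end{aligned}$$
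These estimates hold on the complex disc $|z-i\tau|\le1$, so Cauchy's formula allows us to differentiate them in $z$. On substitution the terms in $\omega$ cancel:
$$\begin{aligned}Ee^{zR}={}&e^{z^2/2}\Big[1-h\kappa\Big(\frac z2+\frac{z^3}3\Big)+h^2\Big\{\kappa^2\Big(z^2+\frac{2z^4}3+\frac{z^6}{18}\Big)-\frac{\beta z^4}{12}\Big\}\Big]\\&+O\{h^3|\tau|e^{-\tau^2/5}+h^4(|\tau|+\tau^4)\}.\end{aligned}$$
The main term is $\widehat G_2(\tau)$. This range thus contributes $O(h^3+h^4\ell^4)=O(h^3)$ to the integral.

Now let $\ell\le|\tau|\le\tau_0$. Choose a smooth $\chi$ equal to one on $[-1,1]^2$ and supported in $[-2,2]^2$, and put
$$f(u,q)=\chi(u,q)\exp[i\tau\ell u\{(1+h\ell q)^{-1/2}-1\}].$$
Hoeffding's inequality gives $Ee^{i\tau R}=Ee^{i\tau U}f(U/\ell,Q/\ell)+O(e^{-c\ell^2})$. The derivatives of order $j$ of $f$ are $O(\Lambda^j)$, where
$$\Lambda=1+|\tau|h\ell^2\le\min(K^2,2|\tau|/\ell).$$
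In the Fourier representation of $f$, the frequencies $|y|>\ell\Lambda$ therefore contribute $O(\Lambda^2\ell^{2-j})$, which is $O(K^{-2})$ for a large fixed $j$.

Each remaining frequency gives the phase $(\tau+y_1/\ell)U+y_2Q/\ell$. It corresponds to $\theta=(t,s)$ with $t=\tau hV^{-1/2}\{1+O(1/\ell)\}$ and $|s|\le Ch\Lambda$. If $|t|\le1$, then $|s|\le C|t|/\ell$ and (3) gives $D\ge c\ell^2$. If $|t|>1$, then $|s|\le Ch\ell^2|t|$ and $\theta\in\mathcal C_M$. By (2),
$$|Ee^{i\tau R}|\le CK^{-2}+C(\ell\Lambda)^2e^{-(\log^2K)/2}\le CK^{-2}.$$
The same bound holds for $\widehat G_2$, so the whole integral is $O(h^3)=O(h/M)$. ∎

Let $n_-$ and $n_+$ be the smallest and largest sizes. For fixed $\alpha<1$ and $b>0$, a design is called *regular* if
$$n_+\le K^\alpha,\qquad n_+\le b\,n_-\log K,$$
and every size that occurs is used at least $K/(b\log K)$ times. In statements on regular designs, the constants may also depend on $\alpha$ and $b$.

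**Proposition 2.4** *There is $\eta>0$ such that, for every regular design with $L\ge2$ and every model in $\mathcal P$, $D\ge K^\eta$ on $\mathcal C_M$, where $M=\min(K,L)$.*

*Proof.* Fix $\theta\in\mathcal C_M$ and write $d^{(n)}$ for $d_k(\theta)$ when $n_k=n$. It suffices to find a size of the design such that
$$d^{(n)}\ge\min\{K^{-0.8},\ c/(n\log^2K)\}.\tag{7}$$
There are at most $b\log K$ distinct sizes. If $0<u\le L/2$, the positive integer nearest to $u$ is less than $L$, so some size does not divide it. Hence
$$\mathrm{dist}(u,n\mathbb Z)\ge\min(u,1/2)\quad\text{for some size }n\ge2.\tag{8}$$

Suppose that $|s|\le\sqrt{n_-}/\log K$. Given $F$, the phase of a sub-sample mean $Y$ is $t'Y+s(Y-\mu_F)^2$ up to a constant, where $t'=t+2s\mu_F$. The variable $u=|t'W_1|/(2\pi)$ is at most $L/2$. By (4) and (8), there is a size $n$ for which $\mathrm{dist}(u,n\mathbb Z)\ge c$ with probability at least $c/\log K$. Then
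$$E\,Var_F\,e^{it'Y}=E[1-\{E_F\cos(2\pi u/n)\}^n]\ge\frac c{n\log K}.$$
The $L^2$ norm of $s(Y-\mu_F)^2$ is at most $C|s|/n\le C/(\sqrt n\log K)$, so (7) follows from Minkowski's inequality.

Suppose now that $|s|>\sqrt{n_-}/\log K$. We use Weyl's differencing. Split a sub-sample into blocks of sizes $l$ and $n-l$, and replace neither, one or both blocks by copies independent given $F$. The alternating sum of the four phases is $2sZ_1Z_2$, with $Z_1=n^{-1}\sum_{i\le l}W_i$ and $Z_2=n^{-1}\sum_{l<i\le n}W_i$. The four exponentials have the same mean and the same variance $d^{(n)}$, so $\|e^{2isZ_1Z_2}-1\|_2\le4\sqrt{d^{(n)}}$. That is,
$$8d^{(n)}\ge E\{1-\cos(2sZ_1Z_2)\}.\tag{9}$$
Taking $l=1$ and conditioning on $(F,W_1)$, we obtain
$$d^{(n)}\ge cE\min\{1,n^{-3}\mathrm{dist}(u,n^2\mathbb Z)^2\},\qquad u=|sW_1W_2|/\pi\le L/2.\tag{10}$$

If $n_-\le K^{0.26}$, then (4), (8) and (10) provide a size with $d^{(n)}\ge c(n_+\log K)^{-3}\ge K^{-0.8}$.

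If $n_->K^{0.26}$, take $n=n_-$. Then $u\le2K^{0.51}\le n^2/2$ and (10) gives $d^{(n)}\ge c\min(1,s^2/n^3)$. This proves (7) when $|s|\ge n/\log K$. For smaller $|s|$, take $l=\lfloor n/2\rfloor$ in (9). Since $EZ_1^2Z_2^2\ge c\sigma^4/n^2$ and $EZ_1^4Z_2^4\le C/n^4$, we get
$$d^{(n)}\ge cs^2/n^2-Cs^4/n^4\ge c/(n\log^2K).\qquad∎$$

## 3. Bootstrap estimation and its limits

### 3.1. Resampling the populations

In the uniform scheme B1 of [13], $Y_1^*,\dots,Y_K^*$ are drawn with replacement from $Y_1,\dots,Y_K$. The statistic $T^*$ is computed from them and centered at $\widehat\mu'_K$. For a given design, the minimax error and the maximal bootstrap error are
$$\begin{aligned}\mathcal R_1&=\inf_{\widehat G}\sup_{\mathcal P}E\sup_x|\widehat G(x)-P(T\le x)|,\\\mathcal R_1^*&=\sup_{\mathcal P}E\sup_x|P_*(T^*\le x)-P(T\le x)|.\end{aligned}$$
The infimum is over all estimators based on all the $X_{ki}$, so it covers every resampling scheme and every empirical expansion. The two-sided errors $\mathcal R_2$ and $\mathcal R_2^*$ are defined in the same way from $|T|$ and $|T^*|$.

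By Hoeffding's inequality, the bootstrap family is conditionally admissible on an event $\Omega$ with $P(\Omega^c)\le Ce^{-cK}$. Its characteristics are marked with a star. On $\Omega$ the standardized moments are Lipschitz functions of the first four empirical moments, hence
$$E(|\kappa^*-\kappa|+|\beta^*-\beta|)1_\Omega\le Ch.\tag{11}$$

To compare $D^*$ with $D$, let $\Delta_l(\theta)=\theta(Y_{2l})-\theta(Y_{2l-1})$. Then
$$D^*(\theta)=\min_{z\in\mathbb C}\sum_k|e^{i\theta(Y_k)}-z|^2\ge D^\circ(\theta):=\sum_{l\le K/2}\{1-\cos\Delta_l(\theta)\}.$$
The terms of $D^\circ$ are independent, lie in $[0,2]$ and have means at least $(d_{2l}+d_{2l-1})/2$. With $\bar D=ED^\circ$, this gives
$$\bar D\ge(D-1)/2,\qquad Ee^{-D^\circ(\theta)/16}\le e^{-\bar D(\theta)/32}.\tag{12}$$

**Proposition 3.1** *For every design, every model in $\mathcal P$ and every $j\ge1$, $Ee^{-D_j^*/8}\le Ce^{-D_j/256}$. Under the conditions of Proposition 2.4, $D^*\ge\log^2K$ on $\mathcal C_M$ with probability at least $1-CK^{-2}$.*

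*Proof.* Consider the quadratic forms $q^\circ=\sum_l\Delta_l^2$ and $q=Eq^\circ$ on $\mathbb R^2$. The first vanishes a.s. on the kernel of the second. Let $\Lambda$ be the trace of $q^\circ$ in a $q$-orthonormal basis of a complement of this kernel. Then $2D^\circ\le q^\circ\le\Lambda q$ and $E\Lambda\le2$.

Let $\theta_0$ minimize $\bar D$ on $\Theta_j$, with minimum $\delta$. Both $D^\circ$ and $\bar D$ satisfy the second inequality in (2). For $\theta\in\Theta_j$ we have $|\Delta_l(\theta-\theta_0)|<\pi$, hence
$$q(\theta-\theta_0)\le C\bar D(\theta-\theta_0)\le4C\bar D(\theta).$$
Put $r^2=e^{-\delta/128}$ and take a maximal $r$-separated subset $\mathcal N$ of $\Theta_j$ for the seminorm $\sqrt q$. At most $C(1+y)/r^2$ of its points satisfy $q(\theta-\theta_0)\le y$. By (12),
$$E\sum_{\theta\in\mathcal N}e^{-D^\circ(\theta)/16}\le e^{-\delta/64}\sum_{\theta\in\mathcal N}e^{-cq(\theta-\theta_0)}\le Cr^2.$$
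Every $\theta\in\Theta_j$ has a neighbour $\theta'\in\mathcal N$ with $D^\circ(\theta')\le2D^\circ(\theta)+\Lambda r^2$. Since $P(\Lambda r^2>1)\le2r^2$, we obtain $Ee^{-D_j^*/8}\le Cr^2\le Ce^{-D_j/256}$.

For the second assertion, $D^\circ$ is $CK$-Lipschitz and $\mathcal C_M$ has a $K^{-1}$-net of $O(K^4)$ points. At each of them, (12) and Proposition 2.4 give $P(D^\circ\le2\log^2K)\le Ce^{-cK^\eta}$. A union bound concludes. ∎

### 3.2. Second order accuracy for every design

The lower bounds use Le Cam's two-point method [16, Chapter 2] in the following form. Suppose that a real parameter differs by $\delta$ between two models whose likelihood ratio has second moment at most $A$. Then every estimator has a mean absolute error at least $\delta/(4A)$ in one of them. The likelihood ratio may be computed with the latent variables included.

We apply it to two families of models in $\mathcal P$, indexed by $|p|\le1/2$. All the variables in their definitions are independent.

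In the *smooth models*, $X_{ki}=(A_k+e_{ki})/2$. The $e_{ki}$ are fair signs and $A_k$ has the density $(1+pP_j)/2$ on $[-1,1]$, where $P_j$ is the Legendre polynomial of degree $j=3$ or $4$. The moments of $Y_k$ of order less than $j$ do not depend on $p$, and the moment of order $j$ changes by a fixed nonzero multiple of $p$.

For $\theta\in\mathcal C_K$ and fixed $e_{ki}$, the phase $\theta(Y_k)$ is a function of $A_k$ whose derivative has modulus between $|t|/4$ and $|t|$. Its range has a length $y\ge|t|/2\ge1/2$. A change of variables gives $d_k\ge ct^{-2}\{y^2-4\sin^2(y/2)\}\ge c$. By Proposition 2.3, in these models and for every design,
$$\sup_x|P(R\le x)-G_2(x)|\le Ch^3.\tag{13}$$

In the *lattice models*, $X_{ki}=(A_k+I_ke_{ki})/2$, where
$$P(A_k=\pm1)=(1\pm p)/4,\qquad P(A_k=0)=1/2.$$
The $e_{ki}$ have this distribution with $p=0$, and $I_k$ is uniform on $\{0,1\}$. The sum $S_K=2\sum_kY_k$ belongs to $L^{-1}\mathbb Z$ and has mean $Kp/2$. For $p=0$ its characteristic function is
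$$\psi(t)=\prod_k\cos^2(t/2)\,\frac{1+\cos^{2n_k}\{t/(2n_k)\}}2\ge0.$$
If $m$ is an integer and $|t-2\pi m|\le h$, then
$$1-\cos^{2n}\frac t{2n}\le\min\Big(1,n\sin^2\frac t{2n}\Big)\le2\pi^2\min\Big\{1,\frac{\mathrm{dist}(m,n\mathbb Z)^2}n\Big\}+\frac{h^2}2.$$
As $1-z/2\ge e^{-z}$ on $[0,1]$, we get
$$\psi(t)\ge ce^{-20H(m)}\quad\text{for }|t-2\pi m|\le h.\tag{14}$$

Let $\rho(a)=\sup_{m\ge1}m^{-1}e^{-aH(m)}$. Since $H(L)=0$, we have $1/L\le\rho(a)\le1$.

**Proposition 3.2** *There is $a>0$, depending only on $v$, such that for every design*
$$c\{K^{-1}+K^{-1/2}\rho(20)\}\le\mathcal R_1\le\mathcal R_1^*\le C\{K^{-1}+K^{-1/2}\rho(a)\}.$$
*The lower bound already holds for the estimation of the single number $P(\widehat\mu'_K\le\mu)$.*

*Proof.* For the upper bound let $M=\min\{\sqrt K,1/\rho(a)\}$, so that $H(m)\ge a^{-1}\log(M/m)$ for all $m$. By Proposition 2.1, a small enough $a$ ensures that
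$$D(t,s)\ge A\log(M/|t|)\quad\text{for }|t|\ge1,\ |s|\le2s_0,\qquad A=2560.$$
We count the level sets of $D$ through their differences, an idea due to Halász [3]. Let $\mathcal J_z=\{1\le j\le M:D_j\le z\}$. Its elements satisfy $j+1\ge Me^{-z/A}$. If two of them satisfy $j'\ge j+2$, then (2) gives $j'-j+1\ge Me^{-4z/A}$. Thus $\mathcal J_z$ has at most $Ce^{4z/A}$ elements, and the sum of their reciprocals is at most $Ce^{5z/A}/M$. Consequently
$$\sum_{j\le M}j^{-1}e^{-D_j/256}\le\frac CM\sum_{z\ge1}e^{-(z-1)/256+5z/A}\le\frac CM.$$
Apply Proposition 2.2 to the sample and, on $\Omega$, to the bootstrap sample. By Proposition 3.1, both remainders have expectation at most $Ch/M$. By (11), the expected distance between the two expansions is at most $Ch^2$. This proves the upper bound.

For the lower bound, let $\mathcal R_0\le\mathcal R_1$ be the minimax error for $P(T\le0)=P(\widehat\mu'_K\le\mu)$. Take the smooth models with $j=3$, $p=0$ and $p=h$. Their likelihood ratio has second moment at most $(1+p^2)^K\le e$. By (13), the values of $P(T\le0)$ differ by at least $ch^2$. Hence $\mathcal R_0\ge c/K$.

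Next take the lattice models with $p=2y/K$, $|y|\le1$, in which $P_p(T\le0)=P_p(S_K\le y)$. The likelihood ratio $\prod(1+pA_k)$ differs from $1+p\sum A_k$ by $O(K^{-1})$ in $L^2(P_0)$. Inequality (6) with $x=0$, $M=1$ and $Z=h\sum A_k$ gives $E_0|\sum A_k|1_{\{|S_K|\le1\}}\le C$. Therefore
$$P_p(T\le0)=P_0(S_K\le y)+\frac{2y}KE_0\Big(\sum_kA_k\Big)1_{\{S_K\le0\}}+O(K^{-1}).$$
By the two-point bound, the left side is within $C\mathcal R_0$ of its value at $p=0$. Thus, on $[-1,1]$, the distribution function of $S_K$ under $P_0$ is within $C\mathcal R_0$ of an affine function.

We test this property against
$$g(y)=2(1-|y|)_+-(1-|y-1|)_+-(1-|y+1|)_+.$$
This function has support $[-2,2]$, integral zero and Fourier transform $\widehat g(t)=(2-2\cos t)^2/t^2\ge0$. An integration by parts gives $|E_0g(2mS_K)|\le C\mathcal R_0$ for every $m\ge1$. On the other hand, $\psi\ge0$, $\widehat g(\pi)>0$ and (14) imply
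$$E_0g(2mS_K)=\frac1{4\pi m}\int\widehat g\Big(\frac t{2m}\Big)\psi(t)\,dt\ge\frac{ch}me^{-20H(m)}.$$
Hence $\mathcal R_0\ge ch\rho(20)$. ∎

Along a sequence of designs, some method has a uniform error $o(K^{-1/2})$ if and only if $H(m)\to\infty$ for every fixed $m\ge1$, and the bootstrap is then such a method. This criterion resembles Prokhorov's condition for the local limit theorem, see [6], but it involves the design alone.

### 3.3. Third order accuracy

**Proposition 3.3** *For every design, $\mathcal R_2\ge c(K^{-3/2}+K^{-1/2}/L)$. For regular designs,*
$$\mathcal R_1\asymp\mathcal R_1^*\asymp K^{-1}+\frac1{L\sqrt K},\qquad\mathcal R_2\asymp\mathcal R_2^*\asymp K^{-3/2}+\frac1{L\sqrt K}.$$

*Proof.* Take the smooth models with $j=4$, $p=0$ and $p=p_0h$. By (13), the values of $P(|R|\le1)$ differ by at least $(cp_0-C)h^3$. The likelihood ratio has second moment at most $e^{p_0^2}$, so a large constant $p_0$ gives $\mathcal R_2\ge ch^3$.

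In the lattice model with $p=0$, (14) with $m=0$ gives
$$P_0(T=0)=\frac1{2\pi L}\int_{-\pi L}^{\pi L}\psi(t)\,dt\ge\frac{ch}L.$$
For an irrational $p\in(0,h)$ this probability is zero. The two-point bound yields $\mathcal R_2\ge ch/L$.

In a regular design, $H(m)\ge K^{1-\alpha}/(b\log K)$ unless $L$ divides $m$. So $\rho(a)\le\max(1/L,h)$, and Proposition 3.2 gives the one-sided rate. It also gives the bound for $\mathcal R_2^*\le2\mathcal R_1^*$ when $L=1$.

If $L\ge2$, let $M=\min(K,L)$. By Propositions 2.4 and 3.1, Proposition 2.3 applies to the sample and, with probability $1-O(K^{-2})$, to the bootstrap sample. Both remainders are $O(h/M)$. The term of order $h$ cancels in $G_2(x)-G_2(-x)$, and by (11) the term of order $h^2$ is estimated with a mean error $O(h^3)$. ∎

The cancellation of $\omega$ in $G_2$ is essential here. With unequal sizes the $Y_k$ have unequal variances, which the resampling does not reproduce.

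### 3.4. Choice of the sizes

Let $L_n=\mathrm{lcm}(1,\dots,n)$ and $N=\sum_kn_k$. The prime number theorem is equivalent to $\log L_n\sim n$. Sizes are said to be used equally often if their frequencies differ by at most one.

**Proposition 3.4**

*(i) Uniformly in $n\ge1$, the minimum of $\mathcal R_1$, or of $\mathcal R_1^*$, over the designs with $n_+\le n$ has the exact order $K^{-1}+K^{-1/2}/L_n$. For $\mathcal R_2$ and $\mathcal R_2^*$, the order is $K^{-3/2}+K^{-1/2}/L_n$.*

*(ii) Fix $r\ge1$ and $\alpha>0$, and use the sizes $\lfloor K^\alpha\rfloor+1,\dots,\lfloor K^\alpha\rfloor+r$ equally often. If $\alpha<1$, then, with constants depending also on $r$ and $\alpha$,*
$$\mathcal R_1\asymp\mathcal R_1^*\asymp K^{-\min(1,\,1/2+r\alpha)},\qquad\mathcal R_2\asymp\mathcal R_2^*\asymp K^{-\min(3/2,\,1/2+r\alpha)}.$$
*If $\alpha\ge1$, then $\mathcal R_1\asymp\mathcal R_1^*\asymp K^{-1/2}$.*

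*(iii) There are designs with $N\le K+C\log^3K$ and $\mathcal R_1^*\le C/K$. Any sequence of designs with $\mathcal R_1=O(K^{-1})$ satisfies $N\ge K+c\log^2K$ for large $K$.*

*Proof.* (i) The lower bounds follow from Propositions 3.2 and 3.3, because $L\le L_n$. For the upper bounds, reduce $n$ if necessary to the first integer with $L_n\ge K$, so that $n\le2\log K$. The design using $1,\dots,n$ equally often is regular with $\alpha=1/2$ and $b=3$, and it has $L=L_n$.

(ii) The least common multiple of $r$ integers lies between their product and this product divided by all their pairwise greatest common divisors. For consecutive integers these divisors are at most $r$, so $L\asymp K^{r\alpha}$. If $\alpha<1$, the design is regular with any exponent in $(\alpha,1)$ and Proposition 3.3 applies. If $\alpha\ge1$, then $H(1)\le1$ and Proposition 3.2 applies.

(iii) Let $x=2\log K$. Use each prime of $(x,2x]$ as a size $\lceil a^{-1}x\log x\rceil$ times, and take all other sizes equal to one. There are $(1+o(1))x/\log x$ such primes, so $N-K\le Cx^3$. An integer $m\le\sqrt K$ is divisible by at most $x/(4\log x)$ of them. At least $x/(2\log x)$ primes remain, and each use of one adds at least $1/(2x)$ to $H(m)$. Thus $aH(m)\ge\frac12\log K$ for $m\le\sqrt K$, and $\rho(a)\le h$.

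Conversely, $\mathcal R_1=O(K^{-1})$ implies $\rho(20)=O(h)$. Let $y$ be the largest integer with $L_y\le K^{1/4}$. Then $y\sim\frac14\log K$ and $H(L_y)\ge c\log K$. Only the sizes greater than $y$ contribute to $H(L_y)$, each by at most one. Hence $N-K\ge yH(L_y)\ge c\log^2K$. ∎

By (i), the rate $K^{-1}$ is attainable exactly when $L_n\ge c\sqrt K$, and the two-sided rate $K^{-3/2}$ exactly when $L_n\ge cK$. This gives the thresholds $(\frac12+o(1))\log K$ and $(1+o(1))\log K$. Equal sizes must be at least of order $\sqrt K$ for the first rate.

## 4. Discussion

With equal sizes $n\asymp K^\alpha$, $0<\alpha<1/2$, the two estimators of [13] coincide, and Proposition 3.4(ii) excludes the uniform rate $K^{-1/2-2\alpha}$ for every method. The assertion on the normalized statistic in Proposition 3.5 of [13] also fails in a fixed model, namely the lattice model with a transcendental $p$. By Chebyshev's inequality, $S_K$ has an atom of mass at least $ch/n$ at a rational point $y$. Its normalized value
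$$(y-Kp/2)\{K(1/2-p^2/4+1/(4n))\}^{-1/2}$$
is transcendental, whereas the finite values of the bootstrap statistic are algebraic. The two distribution functions therefore differ by at least $cK^{-1/2-\alpha}$ for every sample. The proof in [13] bounds $E|\sum_i(X_{ki}-\mu)|^3$ by a multiple of $n_k$, but this moment is at least $n_k^3\gamma^{3/2}$.

The gain from unequal sizes comes from the weights $1/n_k$ in $\widehat\mu'_K$. For integer data, the pooled mean stays in $N^{-1}\mathbb Z$ whatever the design. Larger sub-samples may also be harmful. Once all sizes are of order $K$ or more, the within-population noise no longer hides a lattice carried by the population means, and the error returns to $K^{-1/2}$.

Our lower bounds extend to every class containing $\mathcal P$, but the upper bounds are proved only for bounded variables. All of them concern the estimation of a distribution function, and they do not bound from below the coverage error at one fixed level. Because the exponents $a$ and $20$ in Proposition 3.2 differ, its two bounds need not have the same order for irregular designs. The least number of additional observations giving the rate $K^{-1}$ is located here only between the orders $\log^2K$ and $\log^3K$.
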